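# Two stored vectors suffice for strong convergence in Lipschitz variational inequality problems with a Minty solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider variational inequalities in a real Hilbert space whose operator is Lipschitz continuous and whose dual (Minty) problem is solvable. No monotonicity or weak continuity is assumed. The strongly convergent methods known at this level of generality store an unbounded number of vectors. We construct a restarted extragradient algorithm of viscosity type that carries two vectors and $O(\log m)$ bits from iteration $m$ to the next, and does not need the Lipschitz constant. In exact arithmetic its main sequence converges strongly to a solution, with best residual $o(m^{-1/2})$. The exponent is optimal among linear-span methods with any amount of memory.

The proof rests on a universality theorem. An iteration with one vector and signed parameters can approximate the result of every finite first-order computation, using exponentially many steps. We also obtain a one-vector method with a designated strongly convergent subsequence, which tolerates errors bounded by a known null sequence, and a three-vector method for operators that are merely continuous. The auxiliary vectors need not converge, and we make no claim of practical efficiency.

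**MSC:** 47J20; 47J25; 65K15; 68Q25

**Keywords:** Variational inequality problem; Minty solution; Strong convergence; Extragradient method; Viscosity method; Bounded memory

## 1 Introduction

Let $H$ be a real Hilbert space, let $\Psi\subset H$ be nonempty, closed and convex, and let $M:H\to H$. The variational inequality problem $VI(\Psi,M)$ asks for $g\in\Psi$ with

$$\langle Mg,h-g\rangle\ge0,\qquad \forall h\in\Psi. \tag{1.1}$$

We write $S$ for its solution set and

$$S_D=\{g\in\Psi:\ \langle Mh,h-g\rangle\ge0\ \ \forall h\in\Psi\}$$

for the set of dual, or Minty, solutions. The set $S_D$ is closed and convex, and it lies in $S$ when $M$ is continuous. One speaks of a problem *without monotonicity* when $S_D\neq\emptyset$ is the only structural assumption. With $P_\Psi$ denoting the metric projection, the residual

$$r(g)=\|g-P_\Psi(g-Mg)\|$$

vanishes exactly on $S$.

Projection methods for (1.1) fall into two groups. Those in the first group store a fixed number of vectors. They include the extragradient method [9], the projection and contraction method [7], the subgradient extragradient method [6], and Tseng's method [21],

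$$h_m=P_\Psi(g_m-\tau Mg_m),\qquad g_{m+1}=h_m-\tau(Mh_m-Mg_m). \tag{1.2}$$

If $M$ is Lipschitz continuous, $\tau$ is small and $S_D\ne\emptyset$, then (1.2) drives the residual to zero. Its iterates can nevertheless diverge, even in the plane (Example 4.3). Convergence theorems for this group and its inertial and viscosity variants therefore add hypotheses, such as generalized monotonicity, weak continuity, or restrictions on the zeros of $M$; see [1, 11, 16, 18].

Methods in the second group produce a half-space $Z_m\supset S_D$ at each iteration and keep all of them. A typical update is the shrinking projection step [20],

$$g_{m+1}=P_{\Psi\cap Z_0\cap\dots\cap Z_m}\,g_0. \tag{1.3}$$

Accumulating half-spaces is how Ye and He [23], Strodiot et al. [19], and Burachik and Díaz Millán [5] obtain convergence without monotonicity. The price is that the number of stored vectors grows without bound.

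Ofem et al. [15] sought the advantages of both groups. Their algorithm carries two vectors. It begins each iteration with the relaxed inertial step

$$t_m=(1-a_m)\bigl(g_m+\psi_m(g_m-g_{m-1})\bigr),\qquad a_m\in(0,1], \tag{1.4}$$

and ends with a viscosity step in the sense of Moudafi [14]. Theorem 3.9 of [15] asserts strong convergence to a point of $S_D$ without monotonicity, under weak continuity and nonvanishing assumptions. That assertion cannot be used as stated (Example 4.5), but it raises a basic question:

> Can a method that stores a fixed number of vectors converge strongly for every Lipschitz variational inequality with a Minty solution?

The question concerns coordinate-free methods. These form linear combinations, measure norms and evaluate the given maps. They have no basis in which to store a vector as a list of scalars. We answer it affirmatively, with the following results.

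1. The one-vector iteration $w\mapsto aw+bGw$, where $G$ is $M$, $P_\Psi$ or the viscosity contraction and $a,b$ are rational, can approximate the result of any finite first-order computation with these maps, provided they are continuous (Theorem 3.3).
2. If $M$ is Lipschitz continuous and $S_D\neq\emptyset$, then (1.2) can be made strongly convergent by adding one auxiliary vector and occasional restarts. The first $m$ iterations need at most $1+\log_2m$ extra evaluations, and the best residual is $o(m^{-1/2})$ (Theorem 3.7). This result uses exact arithmetic.
3. Under the same assumptions on the problem, one vector suffices to produce a designated strongly convergent subsequence, even with errors bounded by a known null sequence (Theorem 3.8).
4. If $M$ is only continuous and $S_D\ne\emptyset$, three vectors suffice for strong convergence (Theorem 3.9).

The device is suggested by (1.4), where the factor $1-a_m$ may shrink the iterate almost to the origin. A vector scaled down in this way hardly affects a subsequent computation. If that computation is later undone, the vector can be scaled up again.

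Undoing a computation to recover its workspace is Bennett's idea [3]. Computing in occupied registers goes back to Ben-Or and Cleve [2] and underlies catalytic computation. Vanishing scale factors are used to save registers in algebraic computation in [4]. Related devices are the conjugation of flows by affine maps in [10] and the negative step sizes in [17]. Our contribution is the one-vector simulation for an unknown nonlinear operator, and a restart scheme that transfers the convergence of (1.3) to (1.2).

The memory bounds studied in [12, 13, 22] count bits and queries in a fixed dimension. They do not conflict with our results, since we do not reduce the number of bits needed to represent the data.

Section 2 fixes the computational model and collects standard estimates. Section 3 contains the algorithm and the main theorems. Section 4 gives applications and examples, and Section 5 concludes.

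## 2 Preliminaries

Let $f:H\to H$ be a contraction with constant $c\in[0,1)$. A constant map is allowed. We call $M$, $P_\Psi$ and $f$ the *oracles*.

**Definition 2.1**

(a) The oracles are *$\Lambda$-bounded*, for an integer $\Lambda\ge1$, if each oracle $G$ is $\Lambda$-Lipschitz and satisfies $\|G0\|\le\Lambda$.

(b) A *program* of length $N$ is a list of oracle names $G_1,\dots,G_N$ and rational numbers $c_{ji}$, $i<j$. Its values are

$$y_j=G_j\Bigl(\sum_{i<j}c_{ji}y_i\Bigr),\qquad j=1,\dots,N.$$

The program *computes* every vector $\sum_jd_jy_j$ with rational $d_j$.

(c) A *move* is a map $w\mapsto aw+bGw$, where $G$ is an oracle and $a,b\in\mathbb Q$. A *word* is a finite composition of moves. The move with $a=b=0$ is called a *reset*.

A program may use all its earlier values, whereas a word acts on a single vector. Since programs can be concatenated, the computed vectors are closed under rational linear combinations and under the oracles. If $M$ is Lipschitz continuous, the oracles are $\Lambda$-bounded for all large $\Lambda$.

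For $g\in H$ and $\tau>0$, put

$$h=h(g,\tau)=P_\Psi(g-\tau Mg),\qquad v=v(g,\tau)=g-h-\tau(Mg-Mh),$$

$$Z(g,\tau)=\{y\in H:\ \langle v,y-h\rangle\le0\}.$$

Thus $g-v$ is the step (1.2). The next two lemmas are standard, and we include their short proofs.

**Lemma 2.2** *Let $g\in H$ and $0<\tau\le1$.*

*(i) $S_D\subset Z(g,\tau)$.*

*(ii) For $y\in Z(g,\tau)$,*
$$\|g-v-y\|^2\le\|g-y\|^2-\|g-h\|^2+\tau^2\|Mg-Mh\|^2.$$

*(iii) $\tau\,r(g)\le\|g-h\|$.*

*(iv) If $M$ is continuous and $g\in Z(g,2^{-i})$ for all integers $i\ge0$, then $g\in S$.*

*Proof* (i) For $y\in S_D$, add the inequalities $\langle g-\tau Mg-h,y-h\rangle\le0$ and $\tau\langle Mh,y-h\rangle\le0$.

(ii) Since $\langle v,g-y\rangle\ge\langle v,g-h\rangle$,

$$\|g-v-y\|^2\le\|g-y\|^2-2\langle v,g-h\rangle+\|v\|^2=\|g-y\|^2-\|g-h\|^2+\|g-h-v\|^2 .$$

(iii) Let $x=g-h(g,1)$ and $x'=g-h(g,\tau)$. Adding the inequalities that characterize the two projections gives $\langle x-x'/\tau,x-x'\rangle\le0$. By the Cauchy–Schwarz inequality,

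$$(\|x\|-\|x'\|/\tau)(\|x\|-\|x'\|)\le0 .$$

Hence $\|x\|\le\|x'\|/\tau$.

(iv) For $\tau=2^{-i}$, the inequality $\langle v,g-h\rangle\le0$ gives $\|g-h\|\le\tau\|Mg-Mh\|$. As $i\to\infty$, we have $h\to P_\Psi g$. The right-hand side therefore tends to zero, so $h\to g$. By (iii), $r(g)\le\|Mg-Mh\|\to0$. □

For a finite family of pairs $(h_j,v_j)_{j\in I}$ and an integer $n\ge1$, define the penalized projection

$$J(a)=\operatorname*{argmin}_{x\in H}\Bigl\{\tfrac12\|x-a\|^2+n\sum_{j\in I}\langle v_j,x-h_j\rangle_+\Bigr\}. \tag{2.1}$$

It is the proximal map of a continuous convex function, so it is nonexpansive.

**Lemma 2.3** *For $\lambda\in[0,n]^I$, let*

$$x(\lambda)=a-\sum_{j\in I}\lambda_jv_j,\qquad D(\lambda)=\tfrac12\|x(\lambda)\|^2+\sum_{j\in I}\lambda_j\langle v_j,h_j\rangle .$$

*Then $\|x(\lambda)-J(a)\|^2\le2\bigl(D(\lambda)-\min_{[0,n]^I}D\bigr)$.*

*Proof* Let $\lambda^*$ minimize $D$ on the box, and put $x^*=x(\lambda^*)$. We have $\partial_jD(\lambda^*)=-\langle v_j,x^*-h_j\rangle$. So $\lambda_j^*=n$ if $\langle v_j,x^*-h_j\rangle>0$, and $\lambda_j^*=0$ if this inner product is negative. Thus $a-x^*$ is a subgradient of the penalty in (2.1) at $x^*$, and $x^*=J(a)$. Finally,

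$$D(\lambda)-D(\lambda^*)=\langle\nabla D(\lambda^*),\lambda-\lambda^*\rangle+\tfrac12\|x(\lambda)-x^*\|^2,$$

and the first term on the right is nonnegative. □

## 3 Main results

We use the following assumptions.

- $(C_1)$ $f:H\to H$ is a contraction with constant $c\in[0,1)$.
- $(C_2)$ $S_D\ne\emptyset$.
- $(C_3)$ $M:H\to H$ is Lipschitz continuous with some constant $L>0$.

Neither $c$ nor $L$ is given to the algorithm.

The algorithm has a main vector $g$ and an auxiliary vector $w$. The auxiliary vector is operated by a *controller*. This is a Turing machine with three additional instructions:

- apply to $w$ a move written on its tape;
- compare $\|w\|$ with a rational number written on its tape;
- order a restart.

The controller can also read a *log* of the times at which the step size was halved and the times of the restarts. It has no other access to vectors.

### Algorithm 3.1

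**Initialization:** Choose $\mu\in(0,1)$. Set $g_0=w=0$, $\tau_0=1$ and $m=0$.

**Step 1:** Compute $h_m=h(g_m,\tau_m)$ and $v_m=v(g_m,\tau_m)$.

**Step 2:** If

$$\tau_m\|Mg_m-Mh_m\|\le\mu\|g_m-h_m\|, \tag{3.1}$$

set $k_m=g_m-v_m$ and $\tau_{m+1}=\tau_m$. Otherwise set $k_m=g_m$ and $\tau_{m+1}=\tau_m/2$.

**Step 3:** If $m+1$ is a power of two, execute the next instruction of the controller.

**Step 4:** If a restart was ordered in Step 3, set $g_{m+1}=w$. Otherwise set $g_{m+1}=k_m$. Increase $m$ by one and go to Step 1.

**Controller:** It works in stages $n=1,2,\dots$. Stage $n$ starts at time $m_n$, where $m_1=0$. Write $u_n=g_{m_n}$. In stage $n$ the controller does the following.

1. It writes down a program that computes $f(u_n)$ and the pairs $(h_j,v_j)_{j<m_n}$.
2. It runs the routine of Lemma 3.5 below for these pairs, with $a=f(u_n)$, and keeps a copy of the last word applied.
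3. It orders a restart. The index of the restarted iterate is $m_{n+1}$.

*Remark 3.2*

1. Only $g$ and $w$ are carried between iterations. The vectors formed in Steps 1 and 2 are temporary, as in (1.2).
2. The program in stage $n$ is a list of rational coefficients. None of the old vectors is stored.
3. Powers of two are used to make the extra cost logarithmic. With this schedule, restarts are extremely rare.

We first show that one vector can do the work of arbitrarily many.

**Theorem 3.3** (Universality) *Let $y=\sum_jd_jy_j$ be computed by a program of length $N$, and let $\eta>0$ be rational.*

*(i) Let $\Lambda,R$ be positive integers. From the program, the $d_j$, and $\Lambda,R,\eta$ alone, one can construct a word $T$ of at most $(3^{N+1}-3)/2$ moves such that*

$$\|Tw-(w+y)\|\le\eta\qquad\text{whenever }\|w\|\le R, \tag{3.2}$$

*for every choice of $\Lambda$-bounded oracles.*

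*(ii) If the oracles are merely continuous and $K\subset H$ is compact, then some word $T$ satisfies $\|Tw-(w+y)\|\le\eta$ for all $w\in K$.*

*Proof* We may assume $\eta\le1$, and we use induction on $N$. For $N=0$, take the empty word. For $N\ge1$, write

$$y=y'+d\,Gx,$$

where $G=G_N$ and $d=d_N$, and where $x$ and $y'$ are computed by the first $N-1$ lines of the program.

Let $\delta\in(0,1]$ be rational, and let $T_+$ and $T_-$ be words that approximate translation by $x$ and by $-x$. Define a word $U$ by

$$w_1=\delta w,\quad w_2=T_+w_1,\quad w_3=w_2+\delta d\,Gw_2,\quad w_4=T_-w_3,\quad Uw=\delta^{-1}w_4. \tag{3.3}$$

Suppose that $w_2=w_1+x+e_+$ and $w_4=w_3-x+e_-$, where $\|e_\pm\|\le\delta^2$. Then

$$Uw=w+d\,G(x+\delta w+e_+)+\delta^{-1}(e_++e_-),$$

and consequently

$$\|Uw-(w+d\,Gx)\|\le|d|\,\|G(x+\delta w+e_+)-Gx\|+2\delta. \tag{3.4}$$

(i) The recursion $B_j=\Lambda(1+\sum_{i<j}|c_{ji}|B_i)$ gives bounds $\|y_j\|\le B_j$. From these we obtain an integer $X\ge\max\{\|x\|,\|y'\|\}$. Put $R_1=R+X+1$. Choose $\delta$ and an integer $R_2$ with

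$$\delta\bigl(2+|d|\Lambda(R_1+1)\bigr)\le\eta/2,\qquad R_2\ge(1+|d|\Lambda)(R_1+X+2).$$

By induction, construct $T_\pm$ with error at most $\delta^2$ on the ball of radius $R_2$. Also construct a word $T_0$ that translates by $y'$ with error at most $\eta/2$ on the ball of radius $R$.

If $\|w\|\le R_1$, then $\|w_1\|\le R_2$ and $\|w_2\|\le R_1+X+1$. Hence

$$\|w_3\|\le\|w_2\|+|d|\Lambda(1+\|w_2\|)\le R_2 .$$

Thus (3.4) applies, and its right-hand side is at most $|d|\Lambda(\delta R_1+\delta^2)+2\delta\le\eta/2$. Since $T_0$ maps the ball of radius $R$ into the ball of radius $R_1$, the word $T=U\circ T_0$ satisfies (3.2).

The maximal word lengths satisfy $\ell_N\le3\ell_{N-1}+3$ and $\ell_0=0$, which gives the stated bound.

(ii) By induction, choose $T_0$ that translates by $y'$ with error at most $\eta/2$ on $K$. The set $K_1=T_0(K)$ is compact, so it lies in a ball of some radius $R_1$. By continuity of $G$ at $x$, choose $\delta$ so that the right-hand side of (3.4) is at most $\eta/2$ whenever $\|w\|\le R_1$ and $\|e_+\|\le\delta^2$.

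Next choose $T_+$ with error at most $\delta^2$ on $\delta K_1$. As $w$ ranges over $K_1$, the resulting points $w_3$ form a compact set. Choose $T_-$ with error at most $\delta^2$ on that set. Then $T=U\circ T_0$ has the required property. □

In particular, a reset followed by a suitable word places $w$ within $\eta$ of $y$. We call this *steering $w$ to $y$*.

**Corollary 3.4** *Let $\{x_n\}$ be generated from the origin by a first-order method with prescribed rational coefficients and any amount of memory. That is, each $x_n$ is a prescribed combination of the values of a prescribed program. Then there are a prescribed sequence of moves and prescribed indices $l_1<l_2<\cdots$ such that the resulting one-vector iterates satisfy $\|w_{l_n}-x_n\|\to0$ for all Lipschitz continuous oracles.*

*Proof* In the $n$th block of moves, steer $w$ to $x_n$ using Theorem 3.3(i) with $\Lambda=n$ and $\eta=1/n$. Any fixed Lipschitz oracles are $n$-bounded for all large $n$. □

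Steering also lets the controller measure vectors that it does not store.

**Lemma 3.5** *Suppose that the controller is given $n\ge1$ and a program that computes $a$ and a finite family $(h_j,v_j)_{j\in I}$. There is a routine that uses only the vector $w$, always terminates, and produces a rational $\lambda\in[0,n]^I$. If the oracles are $n$-bounded, then at termination*

$$\|x(\lambda)-J(a)\|\le1/n,\qquad\|w-x(\lambda)\|\le1/n. \tag{3.5}$$

*Proof* All words and a priori bounds are constructed with $\Lambda=n$. The routine terminates whether or not this value is valid. The accuracy statements below assume that it is.

Let $y$ be a computed vector with a priori bound $\|y\|\le X$. Steer $w$ to within $\eta$ of $y$. Then bisect $[0,X]$, using comparisons with $\|w\|$, until the interval has length at most $\eta$. Each interval $[\alpha,\beta]$ obtained satisfies $\alpha-\eta\le\|y\|\le\beta+\eta$. So $\|y\|$ is determined within $2\eta$, with a number of comparisons known in advance.

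By the identity $4\langle y,y'\rangle=\|y+y'\|^2-\|y-y'\|^2$, inner products of computed vectors can be determined to any prescribed accuracy. The function $D$ of Lemma 2.3 is a quadratic polynomial whose coefficients are combinations of such inner products. The controller can therefore find a rational quadratic polynomial $\widetilde D$ with $|D-\widetilde D|\le1/(8n^2)$ on $[0,n]^I$.

A search over a sufficiently fine finite grid gives a rational $\lambda$ with $\widetilde D(\lambda)\le\min\widetilde D+1/(4n^2)$. Then $D(\lambda)-\min D\le1/(2n^2)$, and Lemma 2.3 gives the first inequality in (3.5). Since $x(\lambda)$ is a computed vector, the routine ends by steering $w$ to within $1/n$ of it. □

The next lemma is a penalized viscosity version of the shrinking projection argument. It places no restriction on how the half-spaces are generated.

**Lemma 3.6** *Assume $(C_1)$ and $(C_2)$. Let $Z_j=\{y:\langle v_j,y-h_j\rangle\le0\}$ be a countable family of sets containing $S_D$, and put $C=\bigcap_jZ_j$. Let $I_1\subset I_2\subset\cdots$ be finite sets that exhaust the indices, and let $J_n$ be the map (2.1) with $I=I_n$. If*

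$$\|u_{n+1}-J_n(f(u_n))\|\to0,$$

*then $u_n$ converges strongly to the unique fixed point $g^*$ of $P_C\circ f$. Moreover,*

$$\langle f(g^*)-g^*,y-g^*\rangle\le0,\qquad\forall y\in S_D. \tag{3.6}$$

*Proof* The set $C$ is nonempty, closed and convex, so $g^*$ exists by the contraction principle. Inequality (3.6) follows from $S_D\subset C$.

Put $a=f(g^*)$ and $x_n=J_n(a)$. Comparing with the point $g^*\in C$ in (2.1), we get

$$\tfrac12\|x_n-a\|^2+n\sum_{j\in I_n}\langle v_j,x_n-h_j\rangle_+\le\tfrac12\|g^*-a\|^2. \tag{3.7}$$

So $\{x_n\}$ is bounded, and $\langle v_j,x_n-h_j\rangle_+\to0$ for each $j$. Every weak cluster point lies in $C$ and is no farther from $a$ than $g^*=P_Ca$. Hence $x_n\rightharpoonup g^*$. Together with $\|x_n-a\|\le\|g^*-a\|$, this gives $x_n\to g^*$.

Since $J_n$ is nonexpansive,

$$\|u_{n+1}-g^*\|\le c\|u_n-g^*\|+\|x_n-g^*\|+\|u_{n+1}-J_n(f(u_n))\| .$$

The last two terms tend to zero and $c<1$. Therefore $u_n\to g^*$. □

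We can now prove the main convergence theorem.

**Theorem 3.7** *Assume $(C_1)$–$(C_3)$, and let $\{g_m\}$ be generated by Algorithm 3.1 in exact arithmetic.*

*(i) The whole sequence $\{g_m\}$ converges strongly to a point $g^*\in S$ that satisfies (3.6).*

*(ii) We have $\sum_{2^i\le m<2^{i+1}}r(g_m)^2\to0$ as $i\to\infty$. In particular,*
$$\min_{j\le m}r(g_j)=o(m^{-1/2}).$$

*(iii) The first $m$ iterations use $2m$ evaluations of $M$, $m$ projections onto $\Psi$, and at most $1+\log_2m$ further oracle calls. Apart from the fixed parameter $\mu$, the data carried between iterations consist of two vectors and $O(\log m)$ bits. The implied constant depends only on $L/\mu$.*

*Proof*

**Claim a:** *Every stage terminates, and (iii) holds.*

The test (3.1) succeeds whenever $\tau_m\le\mu/L$. So the number of halvings is bounded in terms of $L/\mu$, and

$$\tau_m\ge\underline\tau:=\min\{1,\mu/(2L)\}.$$

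Each restart point is the value at $0$ of a word that the controller has kept. Between restarts, $g_m$, $h_m$ and $v_m$ are obtained by oracle calls and rational linear combinations whose coefficients are determined by the log. The controller can therefore write the program required in stage $n$. By Lemma 3.5, every stage terminates. Thus $m_n\to\infty$, and $m_n$ is a power of two for $n\ge2$.

During the first $m$ iterations, the controller executes at most $1+\log_2m$ instructions. This bounds its oracle calls and shows that it uses $O(\log m)$ tape cells. The log consists of boundedly many halving times and one bit for each power of two. This proves (iii).

**Claim b:** *The restart points converge strongly.*

Let $C=\bigcap_{m\ge0}Z(g_m,\tau_m)$, where the intersection runs over the entire infinite run. By Lemma 2.2(i), $S_D\subset C$. Put $I_n=\{j:j<m_n\}$. For all large $n$, the oracles are $n$-bounded, so (3.5) gives

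$$\|u_{n+1}-J_n(f(u_n))\|\le2/n .$$

By Lemma 3.6, $u_n\to g^*\in C$, and (3.6) holds. Inaccuracy in the early stages does no harm, because the half-spaces contain $S_D$ wherever they are generated.

**Claim c:** *The whole sequence converges to $g^*$.*

The point $g^*$ belongs to every half-space of the run. Lemma 2.2(ii) therefore gives

$$\|k_m-g^*\|^2\le\|g_m-g^*\|^2-(1-\mu^2)\|g_m-h_m\|^2 \tag{3.8}$$

whenever (3.1) holds. In the remaining iterations, $k_m=g_m$. Hence

$$\|g_m-g^*\|\le\|u_n-g^*\|\qquad(m_n\le m<m_{n+1}),$$

and $g_m\to g^*$ by Claim b.

**Claim d:** *The residual estimate holds, and $g^*\in S$.*

Take $i$ so large that no halving occurs from time $2^i$ onwards. No restart time lies strictly between $2^i$ and $2^{i+1}$. Summing (3.8) and using Lemma 2.2(iii), we obtain

$$\sum_{2^i\le m<2^{i+1}}r(g_m)^2\le\frac{\|g_{2^i}-g^*\|^2}{(1-\mu^2)\,\underline\tau^{2}}\longrightarrow0 .$$

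For $2^{i+1}\le m<2^{i+2}$, the quantity $m\min_{j\le m}r(g_j)^2$ is at most four times this sum. This proves (ii). In particular $r(g_m)\to0$, so $r(g^*)=0$ by continuity. □

Algorithm 3.1 needs exact arithmetic because the controller reconstructs the actual past iterates. If we give up the residual rate, we can allow errors and dispense with the main vector.

Number the moves and comparisons performed on $w$ by $m=1,2,\dots$. Let $\{e_m\}$ be a nonincreasing null sequence of nonnegative rationals that the controller can read. At the $m$th such instruction, $w$ may be perturbed by an arbitrary vector of norm at most $e_m$. Write $w_m$ for the result. No summability of $\{e_m\}$ is required.

**Theorem 3.8** *Assume $(C_1)$–$(C_3)$. There is a controller that operates on the single vector $w$ and designates, as it runs, times $l_1<l_2<\cdots$ with the following property. For every choice of perturbations as above, $w_{l_n}$ converges strongly to a point $g^*\in S$ that satisfies (3.6).*

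*Proof* We first make the routine of Lemma 3.5 tolerate the perturbations. It consists of blocks, each formed by a reset, a word, and a known number of comparisons. If the oracles are $n$-bounded, a move is $(|a|+n|b|)$-Lipschitz. So before starting a block, the controller can compute a number $K$ such that perturbations of size at most $e$ change $w$ by at most $Ke$ throughout that block.

For a block with steering tolerance $\eta$, the controller constructs the word with tolerance $\eta/2$. It repeats the reset until $Ke_m\le\eta/2$, and then runs the block. The vector $w$ is then within $\eta$ of its target at the end of the word and during all the comparisons. Hence Lemma 3.5 remains valid.

Let $1/\sigma_n$ be the largest power of two dividing $n$. Each value $2^{-i}$, $i\ge0$, occurs infinitely often among the $\sigma_n$. We define points $p_n$, which the controller knows only through programs. Put $p_1=0$. In stage $n$, apply the routine to $a=f(p_n)$ and the pairs

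$$h_j=h(p_j,\sigma_j),\qquad v_j=v(p_j,\sigma_j),\qquad 1\le j\le n. \tag{3.9}$$

Define $p_{n+1}=x(\lambda)$, and designate the last time of the stage as $l_n$. Whatever the perturbations, $\lambda$ is rational, so $p_{n+1}$ is computed exactly by a known program.

For large $n$, (3.5) gives

$$\|p_{n+1}-J_n(f(p_n))\|\le1/n,\qquad\|w_{l_n}-p_{n+1}\|\le1/n .$$

By Lemma 3.6, both $p_n$ and $w_{l_n}$ converge strongly to a point $g^*$ that satisfies (3.6) and

$$\langle v(p_j,\sigma_j),\,g^*-h(p_j,\sigma_j)\rangle\le0\qquad\text{for all }j .$$

Let $j\to\infty$ along the indices with $\sigma_j=2^{-i}$. By continuity, $g^*\in Z(g^*,2^{-i})$. This holds for every $i$, so $g^*\in S$ by Lemma 2.2(iv). □

With one more working vector, the accuracy of a word can be tested directly. No modulus of continuity is then needed.

**Theorem 3.9** *Assume $(C_1)$ and $(C_2)$, and let $M:H\to H$ be continuous. There is a coordinate-free method, in exact arithmetic, that carries three vectors and a finite but growing list of rational numbers, and whose output sequence converges strongly to a point $g^*\in S$ satisfying (3.6).*

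*Proof* The three vectors are the output $g$, a working vector $w$ and an accumulator $s$. We construct points $p_n=W_n(0)$, where the words $W_n$ are recorded, starting with $p_1=0$. Define $(h_j,v_j)$ by (3.9).

Running $W_j$ on $w$ after a reset reproduces $p_j$ exactly. From it, any one of $h_j$, $v_j$ and $f(p_j)$ can be formed, and a rational multiple added to $s$. So every rational combination of these vectors can be placed in $s$, and its norm can be measured to any accuracy.

As in Lemma 3.5, we find a rational $\lambda$ with $\|x(\lambda)-J_n(f(p_n))\|\le1/n$, and we place $x(\lambda)$ in $s$. We then enumerate all words $W$, computing $w=W(0)$, until $\|w-s\|\le1/n$. Since $s$ is a computed vector, Theorem 3.3(ii) with $K=\{0\}$ shows that the search ends. Record the successful word as $W_{n+1}$, and set $g=p_{n+1}=w$.

Then $\|p_{n+1}-J_n(f(p_n))\|\le2/n$. Lemma 3.6 gives strong convergence and (3.6). The last paragraph of the proof of Theorem 3.8 uses only continuity of $M$, and it shows that the limit lies in $S$. □

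## 4 Applications and examples

### 4.1 Application to quasimonotone problems

In the setting of the main theorem of [15], with quasimonotonicity on all of $H$, we recover the viscosity limit without weak continuity.

**Corollary 4.1** *Assume $(C_1)$–$(C_3)$. Suppose that $Mg\ne0$ for all $g\in H$, and that $M$ is quasimonotone on $H$, that is,*

$$\langle Mg,h-g\rangle>0\ \Longrightarrow\ \langle Mh,h-g\rangle\ge0 .$$

*Then Algorithm 3.1 converges strongly to the unique point $g^*=P_{S_D}f(g^*)$.*

*Proof* Let $g\in S$, $h\in\Psi$ and $t>0$, and put $h_t=h+tMg$. Then $\langle Mg,h_t-g\rangle>0$, so $\langle Mh_t,h_t-g\rangle\ge0$. Letting $t\to0$ shows that $g\in S_D$. Hence the limit in Theorem 3.7 lies in $S_D$, and (3.6) identifies it. □

### 4.2 Application to fixed point problems

Ishikawa's theorem [8] for Lipschitz pseudocontractions assumes compactness. The following result covers the larger class of hemicontractions on $H$, and uses neither compactness nor demiclosedness.

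**Corollary 4.2** *Let $T:H\to H$ be Lipschitz continuous. Suppose that some $z\in H$ satisfies*

$$\|Tx-z\|^2\le\|x-z\|^2+\|x-Tx\|^2,\qquad\forall x\in H .$$

*Then Algorithm 3.1, with $\Psi=H$, $M=I-T$ and any contraction $f$, converges strongly to a fixed point of $T$. If $T$ is only continuous, the method of Theorem 3.9 does so.*

*Proof* The inequality is equivalent to $\langle Mx,x-z\rangle\ge0$, so $z\in S_D$. Also, $S$ is the fixed point set of $T$. □

### 4.3 Examples

*Example 4.3* (The restarts are needed) Let $H=\Psi=\mathbb C$, viewed as a real plane, and let $|z|=2$. Put

$$Mx=\mathrm i\,\phi(|x-z|)(x-z),\qquad\phi(t)=(1-1/t)_+,\quad\phi(0)=0 .$$

Then $M=\mathrm i(I-P_B)$, where $B$ is the closed unit disc about $z$. So $M$ is 1-Lipschitz, $z\in S_D$ and $S=B$.

Run (1.2) with $\tau=1/2$ and $g_0=0$. Write $\zeta_m=g_m-z$, $s_m=\phi(|\zeta_m|)/2$ and $s_m'=\phi(|h_m-z|)/2$. Direct computation gives

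$$\zeta_{m+1}=(1-s_ms_m'-\mathrm is_m')\,\zeta_m .$$

While $|\zeta_m|>1$, we have $2s_m\le\log|\zeta_m|$, and so

$$\log|\zeta_{m+1}|\ge\log|\zeta_m|-2s_ms_m'\ge(1-s_m')\log|\zeta_m|>0 .$$

Lemma 2.2(ii) with $y=z$ gives $Mg_m\to0$. Thus $|\zeta_m|\to1$ and $s_m'\to0$. The last display then forces $\sum_ms_m'=\infty$.

The argument of $\zeta_m$ decreases at each step by $\arctan\bigl(s_m'/(1-s_ms_m')\bigr)$. These angles tend to zero and have infinite sum. Every point of $\partial B$ is therefore a cluster point of $\{g_m\}$.

*Example 4.4* (The exponent $1/2$ is optimal) We use the familiar device of revealing one coordinate per evaluation. Let $H=\Psi$ be the Hilbert sum of the spaces $\mathbb R^{2^k}$, $k\ge1$, and let $f=0$. In block $k$, put $\eta=2^{-k/2}/k$. Let $y_j$ be the projection of $x_j-\eta$ onto $[-\eta,\eta]$, and define

$$s_j=\sum_{i\le j}y_i^2,\qquad (Mx)_j=y_j\,(1-s_{j-1}/\eta^2)_+ .$$

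The vector $z$ whose entries in each block equal the corresponding $\eta$ lies in $H$. It satisfies $Mz=0$ and $\langle Mx,x-z\rangle\ge0$ for all $x$.

As a function of $y$, each block is continuous and piecewise smooth. Its Jacobian has a diagonal part of norm at most $1$. The off-diagonal part has squared Hilbert–Schmidt norm at most

$$4\eta^{-4}\sum_{j:\ s_{j-1}<\eta^2}y_j^2\,s_{j-1}\le8 .$$

Thus $M$ is a 4-Lipschitz map of $H$ into itself, and $z\in S_D$.

Suppose that block $k$ of $x$ is supported on its first $l<2^k$ coordinates. Then $s_{l+1}\ge\eta^2$, so the same block of $Mx$ is supported on its first $l+1$ coordinates. If $J$ is the first index with $s_J\ge\eta^2/4$, then

$$\|Mx\|\ge\tfrac34\sqrt{s_J}\ge\tfrac38\eta .$$

Now consider any method that starts at $0$ and whose queries and outputs lie in the span of the earlier values of $M$. After $m\ge1$ evaluations, these vectors are supported on the first $m$ coordinates of each block. Choosing $2^{k-1}\le m<2^k$, we find that every such vector $x$ satisfies

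$$r(x)=\|Mx\|\ge\frac{3}{8\sqrt{2m}\,\log_2(2m)} .$$

So even with unlimited memory, no such method improves the exponent in Theorem 3.7(ii).

*Example 4.5* (On Theorem 3.9 of [15]) The parameter assumptions in [15] require both $b_m\to0$ and $b_m\ge b>0$, which are incompatible. Dropping either requirement does not give the asserted convergence to $S_D$.

Take $H=\mathbb R^2$, $\Psi=[-1,1]\times\{0\}$ and $M(x,y)=(|x|,1)$. This operator is Lipschitz continuous and never vanishes, and the weak continuity assumptions hold because the dimension is finite. Here $S_D=\{(-1,0)\}$, while $(0,0)\in S$. Started from $g_0=g_1=0$, the algorithm of [15] stops immediately at $(0,0)\notin S_D$. Our theorems accordingly place the limit in $S$.

## 5 Conclusion

Strong convergence for variational inequalities with a Minty solution does not require a growing number of stored vectors. For Lipschitz operators, two vectors and logarithmically many bits suffice in exact arithmetic, with the optimal residual exponent among linear-span methods. For continuous operators, three vectors suffice. The reason is that one vector, moved with signed parameters, can reconstruct any earlier first-order computation to any accuracy.

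These are existence results. The reconstruction uses exponentially many moves and increasing precision, and we obtain no rate for $\|g_m-g^*\|$. It also evaluates the operator near old iterates, so the auxiliary vectors need not converge. We leave open whether a fixed number of vectors suffices when every evaluation point is required to converge.
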